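# A Short Proof of the Probabilistic TV Guarantees for GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei et al. showed that the Total Variation (TV) error of a Generative Flow Network (GFlowNet) can be certified from the trajectory balance losses of finitely many forward and backward samples, whatever the size of the state space. We give a shorter proof, consisting of one pointwise inequality and one application of Markov's inequality. The proof also strengthens the result. If the largest loss among $m$ backward and $n$ forward samples is $c^2$, then with probability at least $1-\alpha$ the TV error is at most $1-\alpha^{1/\min(m,n)}e^{-c}$. The original bound is $e^{2c}+1-\alpha^{1/m}-\alpha^{1/n}$, with probability $1-2\alpha$. The uniform, subgraph, and reference-flow guarantees of Lei et al. follow from the same inequality.

## 1 Introduction

GFlowNets learn to build objects step by step so that each object is produced with probability proportional to its reward [1, 2]. Their balance losses vanish only for an exact sampler, but a trained model has nonzero losses, and only a few of them can be inspected. Lei et al. [3] proved that these few losses suffice to bound the TV error. Their central result is a finite-sample certificate [3, Theorem 3.6], which they also extend to training with reference flows [3, Theorem 3.11].

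Their proof defines a data-dependent set of good trajectories. It bounds the mass outside this set under two distributions, using two tolerance bounds and a union bound. It then estimates the ratio of the learned and true partition functions, and splits the TV sum into three parts. The reference-flow certificate repeats these steps with two-sided tolerance bounds. This suggests a question: *is there a single expectation that links sampled losses directly to the TV error?*

There is. Let $\ell$ be the square root of the trajectory balance loss. Of the learned flow and the target flow, take the one with larger total mass, and let $Q$ be its normalization. Then $Qe^{-\ell}$ lies below both trajectory distributions, so

$$\mathbb E_Q\,e^{-\ell}\le 1-\mathrm{TV}.$$

One of the two sample batches is drawn from $Q$. Markov's inequality for the product of $e^{-\ell}$ over that batch gives the certificate. This paper makes three contributions:

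1. We prove [3, Theorem 3.6] without good sets, tolerance bounds, a union bound, or an estimate of the partition function.
2. We obtain a smaller bound at higher confidence, in which batch averages of $\ell$ can replace its maximum.
3. We derive every other loss-to-TV guarantee of [3] at full strength, with no further probabilistic argument.

## 2 Preliminaries

**Notation.** We work in the setting of [3]. A finite directed acyclic graph has a unique initial state $s_0$ and a set $\mathcal X$ of terminal states, with rewards $R(x)>0$. We suppress the deterministic last step from a terminal state to the sink. The set of trajectories from $s_0$ to $\mathcal X$ is $\mathcal T$, and $x_\tau$ is the endpoint of $\tau$. The target distribution is $\pi_{target}(x)=R(x)/Z^*$, where $Z^*=\sum_xR(x)$.

**GFlowNets.** A model consists of a scalar $Z>0$ and forward and backward policies $P_F,P_B$, both positive on every edge. Multiplying transition probabilities gives a distribution $P_F(\tau)$ on $\mathcal T$, and a distribution $P_B(\tau\mid x)$ on the trajectories ending at each $x$. Put $\hat\pi(\tau)=\pi_{target}(x_\tau)P_B(\tau\mid x_\tau)$. The endpoint has law $\pi_{target}$ under $\hat\pi$, and we call its law under $P_F$ the terminal distribution $P_T$. The *learned flow* and the *target flow* are

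$$F(\tau)=ZP_F(\tau),\qquad R(\tau)=R(x_\tau)P_B(\tau\mid x_\tau)=Z^*\hat\pi(\tau).$$

In all probabilistic statements, the model is fixed before the samples are drawn, and $\alpha\in(0,1)$.

**Training Objectives.**

- **Trajectory Balance (TB)** [4]. The loss is $\mathcal L_{TB}(\tau)=\ell(\tau)^2$, where the *residual* is
$$\ell(\tau)=\left|\log\frac{F(\tau)}{R(\tau)}\right|,\qquad\text{so that}\qquad e^{-\ell}=\frac{\min(F,R)}{\max(F,R)}.\tag{1}$$
- **Detailed Balance (DB)** [2]. Given positive state flows $f$ with $f(x)=R(x)$ on $\mathcal X$, the loss on an edge $s\to s'$ is
$$\mathcal L_{DB}(s,s')=\left(\log\frac{f(s)P_F(s'\mid s)}{f(s')P_B(s\mid s')}\right)^2.$$
- **Flow Matching (FM)** [1]. Given positive edge flows $f(s,s')$, let $I(s)$ and $O(s)$ be the total flows into and out of $s$, with $O(x)=R(x)$ on $\mathcal X$. The forward policy is $P_F(s'\mid s)=f(s,s')/O(s)$. The loss at $s\ne s_0$ is $\mathcal L_{FM}(s)=\big(\log\frac{I(s)}{O(s)}\big)^2$.

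**Total Variation (TV) Error.** Since $|a-b|=a+b-2\min(a,b)$,

$$\mathrm{TV}:=\frac12\sum_{x}|P_T(x)-\pi_{target}(x)|=1-\sum_x\min\big(P_T(x),\pi_{target}(x)\big).\tag{2}$$

Both distributions are positive, so $\mathrm{TV}<1$.

## 3 On the Overlap of Flows and the Fidelity of GFlowNets

Section 3.1 states the inequality on which everything rests. Section 3.2 turns it into a uniform bound and the main certificate (Theorem 3.4). Section 3.3 treats reference flows, and Section 3.4 discusses the consequences. All proofs are in Appendix A. The main certificate depends only on Proposition 3.2.

### 3.1 The Heavier Flow Reveals the Error

A small example shows which samples are informative.

**Remark 3.1 (A tree with two leaves).** Let $F=(1-t,\epsilon)$ and $R=(1-t,t)$, where $0<\epsilon<t<1$. As $\epsilon\to0$, the TV error tends to $t$. Only the second leaf has nonzero loss. A sample from $P_F$ almost never reaches it, whereas a sample from $\hat\pi$ does so with probability $t$. Exchanging $F$ and $R$ exchanges these roles.

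In both cases, the error is visible from the flow of larger total mass. For a general model, we therefore define

$$W=\max(Z,Z^*),\qquad Q=\begin{cases}P_F&\text{if }Z\ge Z^*,\\ \hat\pi&\text{if }Z<Z^*.\end{cases}$$

Thus $WQ$ is one of the two flows $F$ and $R$.

**Proposition 3.2 (Overlap inequality).** *Every model satisfies*

$$\mathbb E_{\tau\sim Q}\,e^{-\ell(\tau)}\ \le\ \frac1W\sum_{\tau\in\mathcal T}\min\big(F(\tau),R(\tau)\big)\ \le\ 1-\mathrm{TV}.\tag{3}$$

### 3.2 From Training Loss to TV Error

A uniform bound on $\ell$ can be substituted directly into (3). This gives [3, Theorem 3.5], whose bounds are $1-e^{-2c}$ and $1-e^{-2Lc}$, with half the exponent.

**Theorem 3.3 (Uniform loss bound).** *Let $c\ge0$. If $\mathcal L_{TB}\le c^2$ everywhere, then $\mathrm{TV}\le1-e^{-c}$. If $\mathcal L_{DB}\le c^2$ everywhere or $\mathcal L_{FM}\le c^2$ everywhere, and trajectories have at most $L$ transitions, then $\mathrm{TV}\le1-e^{-Lc}$.*

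We now pass to sampled losses. Because $Z^*$ is unknown, we cannot tell which batch comes from $Q$. The certificate therefore takes the worse of two bounds, one for each batch.

**Theorem 3.4 (Main certificate).** *Draw $m\ge1$ i.i.d. trajectories from $\hat\pi$ and $n\ge1$ i.i.d. trajectories from $P_F$. Let $\bar\ell_B$ and $\bar\ell_F$ be the respective batch averages of $\ell$, and let $\ell_{\max}$ be its maximum over both batches. With probability at least $1-\alpha$,*

$$\mathrm{TV}\ \le\ 1-\min\big(\alpha^{1/m}e^{-\bar\ell_B},\ \alpha^{1/n}e^{-\bar\ell_F}\big)\ \le\ 1-\alpha^{1/\min(m,n)}e^{-\ell_{\max}}.\tag{4}$$

*On the same event, with $c=\ell_{\max}$,*

$$\mathrm{TV}\ \le\ e^{2c}+1-\alpha^{1/m}-\alpha^{1/n}\ \le\ e^{2c}-1+\frac{\log(1/\alpha)}m+\frac{\log(1/\alpha)}n.\tag{5}$$

Inequality (5) at confidence $1-2\alpha$ is [3, Theorem 3.6]. The two batches need not be independent of each other. Restricting both flows gives [3, Corollary 3.7].

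**Corollary 3.5 (Subgraph certificate).** *Fix a nonempty $\mathcal X_{sub}\subseteq\mathcal X$, and draw the two batches from $\hat\pi$ and $P_F$ conditioned on ending in $\mathcal X_{sub}$. Then Theorem 3.4 holds for the TV distance between $P_T$ and $\pi_{target}$ conditioned on $\mathcal X_{sub}$. In (5), $c$ may be any number at least $\ell_{\max}$.*

### 3.3 Reference Flow: Two Further Consequences

Lei et al. stabilize training by adding a *reference flow* $\delta(\tau)\ge0$ to both flows. The augmented loss, and the least reference flow that caps it at $c^2$ for a given $c>0$, are

$$\mathcal L_{aug}=\left(\log\frac{F+\delta}{R+\delta}\right)^2,\qquad \delta_c=\frac{\big[\max(F,R)-e^c\min(F,R)\big]_+}{e^c-1}.\tag{6}$$

The second inequality in (3) gives their fidelity trade-off [3, Theorem 3.10], which consists of the last two bounds below.

**Theorem 3.6 (Uniform augmented loss bound).** *Let $c\ge0$ and $\Delta=\sum_\tau\delta(\tau)$. If $\mathcal L_{aug}\le c^2$ everywhere, then*

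$$\begin{aligned}\mathrm{TV}&\le\min\big\{1,\ (1-e^{-c})(1+\Delta/Z^*)\big\}\\&\le\frac{(1-e^{-2c})(1+\Delta/Z^*)}{1+(1-e^{-c})\Delta/Z^*}\le(1-e^{-2c})(1+\Delta/Z^*).\end{aligned}\tag{7}$$

Their second certificate [3, Theorem 3.11] holds simultaneously over a continuum of thresholds. It is a deterministic consequence of (4), which involves no threshold. Its confidence therefore also rises from $1-2\alpha$ to $1-\alpha$.

**Theorem 3.7 (Certificate for all thresholds).** *Let $m,n\ge2$, and let $\tau_1,\dots,\tau_{m+n}$ be the samples of Theorem 3.4. Put $M_c=\max_i\delta_c(\tau_i)/R(\tau_i)$. Let $\beta_k(\alpha)\in(0,1)$ solve $(1-\beta)^{k-1}[1+(k-1)\beta]=\alpha$. With probability at least $1-\alpha$, every $c>0$ with $M_c<1/(e^c-1)$ satisfies*

$$\mathrm{TV}\le\left(\frac{e^c+(e^c-1)M_c}{e^{-c}-(1-e^{-c})M_c}-1\right)+\beta_m(\alpha)+\beta_n(\alpha).\tag{8}$$

*Moreover, $\beta_k(\alpha)\le2\log(2/\alpha)/k$.*

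### 3.4 Implications for Certification

**Large Losses.** The bounds in (5) exceed $1$ once $c\ge\frac12\log2$, whereas those in (4) are always below $1$. For example, with $m=n=100$ and $\ell_{\max}=0.5$, (4) certifies $\mathrm{TV}\le0.41$ at confidence $0.9$. In the first bound of (4), an isolated spike in $\ell$ is also divided by the batch size.

**The Sampling Term.** When all observed losses vanish, (4) returns $1-\alpha^{1/\min(m,n)}$. No function of the observed losses that is a valid certificate at confidence $1-\alpha$ for all models can return less. To see this, take any $t\in(0,1-\alpha^{1/m})$ in Remark 3.1. As $\epsilon\to0$, the TV error tends to $t$, and the probability that all observed losses vanish tends to $(1-t)^m>\alpha$. The returned value must therefore be at least $t$. Exchanging $F$ and $R$ gives the same conclusion for $n$.

## 4 Related Work

**Theoretical Analysis of GFlowNets.** The closest work is [3]. The guarantees reproved here, the two-batch sampling scheme, and the trajectory reference flow all come from that paper, and we know of no other proof of its two certificates. Its proof of the uniform bound already uses (2). Our reduction of DB and FM to TB is its telescoping argument.

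Silva et al. [5, 6] gave earlier analyses of flow imbalance and of generalization. More recently, Hu et al. [7] bounded the symmetric KL divergence by the expected balance loss under a coverage condition, and Brunswic [8] bounded the TV error by difference-based losses. Huang et al. [9, Theorem B.17] obtain a TV bound from uniform residuals by convexity. We do not claim that the constants in Theorem 3.3 are new or optimal.

**Monte Carlo Methods and Distribution Testing.** Both ingredients of our proof are standard. The pointwise estimate behind (3) is the calculation for rejection sampling with acceptance probabilities clipped at one; see [10, 11] for related analyses of approximate rejection sampling. Applying Markov's inequality to a product of independent variables is Chernoff's method [12]. Bidirectional Monte Carlo [13, 14] applies Markov's inequality to forward and reverse importance weights, and uses the two directions to assess a sampler in KL divergence. Our contribution is the observation that these tools, applied to the heavier flow, give the certificates of [3] directly.

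Hore and Barber [15] show that samples alone cannot give a nontrivial distribution-free upper confidence bound on TV for continuous distributions. There is no conflict with Theorem 3.4, since here the density ratio can be evaluated up to a constant.

## 5 Conclusion and Discussion

All the loss-to-TV guarantees of [3] follow from the overlap inequality (3), and the probabilistic ones need only Markov's inequality in addition. Two limitations of the original results remain. A global certificate requires exact samples from $\pi_{target}$, and the model must be fixed before the certification samples are drawn. We have run no experiments, so the size of the improvement on trained models remains to be measured.

## A Proofs of the Proposition and Theorems

**Proposition 3.2 (Overlap inequality).** *Every model satisfies (3).*

*Proof.* By (1) and $WQ\le\max(F,R)$, and then by $W\ge Z$ and $W\ge Z^*$, every trajectory satisfies

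$$Q\,e^{-\ell}\le\frac{\min(F,R)}{W}\le\min(P_F,\hat\pi).$$

The sum of the right side over trajectories ending at $x$ is at most both $P_T(x)$ and $\pi_{target}(x)$. Sum over $x$ and use (2). ∎

**Theorem 3.3 (Uniform loss bound).** *Losses at most $c^2$ give $\mathrm{TV}\le1-e^{-c}$ for TB, and $\mathrm{TV}\le1-e^{-Lc}$ for DB and FM.*

*Proof.* If $\ell\le c$ everywhere, (3) gives $e^{-c}\le1-\mathrm{TV}$.

For DB, take $Z=f(s_0)$. The state flows telescope along each trajectory:

$$\frac{F(\tau)}{R(\tau)}=\prod_{(s\to s')\in\tau}\frac{f(s)P_F(s'\mid s)}{f(s')P_B(s\mid s')}.$$

Each factor lies in $[e^{-c},e^c]$, so $\ell\le Lc$ and the TB case applies.

For FM, take state flows $O(s)$ and the backward policy $P_B(s\mid s')=f(s,s')/I(s')$. The DB ratio on $s\to s'$ is then $I(s')/O(s')$, so the DB case applies. ∎

**Theorem 3.4 (Main certificate).** *With probability at least $1-\alpha$, (4) and (5) hold.*

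*Proof.* One batch is drawn from $Q$: the forward batch if $Z\ge Z^*$, and the backward batch otherwise. This choice does not depend on the samples. Let $k$ be the size of that batch and $\bar\ell$ its average residual. Independence and (3) give

$$\mathbb E\,e^{-k\bar\ell}=\big(\mathbb E_Q\,e^{-\ell}\big)^k\le(1-\mathrm{TV})^k.$$

By Markov's inequality, $e^{-k\bar\ell}\le(1-\mathrm{TV})^k/\alpha$ with probability at least $1-\alpha$. This rearranges to $\mathrm{TV}\le1-\alpha^{1/k}e^{-\bar\ell}$, which implies (4).

Since $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$, (4) gives

$$\mathrm{TV}\le(1-e^{-\ell_{\max}})+(1-\alpha^{1/m})+(1-\alpha^{1/n}).\tag{9}$$

Now (5) follows from $1-e^{-c}\le c\le e^{2c}-1$ and $1-\alpha^{1/j}\le\log(1/\alpha)/j$ for $j=m,n$. ∎

**Corollary 3.5 (Subgraph certificate).** *Theorem 3.4 holds after conditioning on $\mathcal X_{sub}$.*

*Proof.* The proofs of Proposition 3.2 and Theorem 3.4 use only that $F$ and $R$ are positive functions on a finite set of trajectories, with total masses $Z,Z^*$ and normalizations $P_F,\hat\pi$. Apply them to the restrictions of $F$ and $R$ to $\{\tau:x_\tau\in\mathcal X_{sub}\}$. The normalizations become the conditional distributions, and $\ell$ is unchanged. The bounds in (5) increase with $c$. ∎

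**Theorem 3.6 (Uniform augmented loss bound).** *If $\mathcal L_{aug}\le c^2$ everywhere, then (7) holds.*

*Proof.* Put $q=e^{-c}$. On every trajectory, the hypothesis gives

$$\min(F,R)+\delta\ge q\big(\max(F,R)+\delta\big)\ge q\,(WQ+\delta).$$

Sum over $\mathcal T$, divide by $W$, and use (3) to get $1-\mathrm{TV}+\Delta/W\ge q(1+\Delta/W)$. Hence

$$\mathrm{TV}\le(1-q)(1+\Delta/W)\le(1-q)(1+\Delta/Z^*)=:u.$$

This proves the first bound in (7). The second bound equals $(1+q)u/(q+u)$, which is at least $u$ if $u\le1$ and at least $1$ if $u\ge1$. The third follows because the denominator of the second is at least $1$. ∎

**Theorem 3.7 (Certificate for all thresholds).** *With probability at least $1-\alpha$, (8) holds for all admissible $c$. Moreover, $\beta_k(\alpha)\le2\log(2/\alpha)/k$.*

*Proof.* We compare (9) with (8) term by term. Take any $c>0$ with $M_c<1/(e^c-1)$. By (6), $F+\delta_c\le e^c(R+\delta_c)$ and $R+\delta_c\le e^c(F+\delta_c)$. Dividing by $R$ shows that every sample satisfies

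$$a:=e^{-c}-(1-e^{-c})M_c\ \le\ \frac{F(\tau_i)}{R(\tau_i)}\ \le\ e^c+(e^c-1)M_c=:b.$$

The condition on $M_c$ says that $a>0$, and clearly $a\le1\le b$. Thus $e^{\ell_{\max}}\le\max(b,1/a)\le b/a$, and

$$1-e^{-\ell_{\max}}\le e^{\ell_{\max}}-1\le b/a-1.$$

For the sampling terms, write the equation for $\beta=\beta_k(\alpha)$ as $\alpha=(1-\beta)^k+k\beta(1-\beta)^{k-1}$. By the binomial theorem,

$$(1-\beta)^k\le\alpha\le2\big((1-\beta)+\beta/2\big)^k\le2e^{-k\beta/2}.$$

Therefore $1-\alpha^{1/k}\le\beta_k(\alpha)\le2\log(2/\alpha)/k$. So (9), which holds with probability at least $1-\alpha$, implies (8) for every admissible $c$ at once. ∎
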